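\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\T}{\mathbf{T}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}

\begin{document}

\title{Lossless summation inequalities and a Kalman--Yakubovich--Popov lemma of
logarithmic size for discrete-time systems with a constant delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with linear discrete-time systems having one known constant delay $\tau$.
Every given strict quadratic frequency domain inequality, for example an $H_\infty$ bound,
is shown to be equivalent to a system of LMIs whose size is polynomial in the state and
input dimensions and logarithmic in $\tau$. The size depends neither on the coefficients
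nor on the margin by which the inequality holds. The LMIs come from a Lyapunov--Krasovskii
functional with a single and a double sum, combined with a scalar filter acting on the
supply rate. The proof uses multiple summation inequalities with oscillating kernels and
Hilbert's theorem on ternary forms; the polynomial bound that it gives is large. The
logarithmic growth is optimal among LMIs whose coefficients are polynomials of bounded
degree in the system matrices.
\end{abstract}

\section{Introduction}

A delay that is long compared with the sampling period turns a small discrete-time model
into a large one. Much of the theory of time-delay systems looks for conditions that avoid
this growth without losing accuracy (see \cite{frid} and the references therein).

This paper investigates the system
\begin{equation}\label{sys}
x(t+1)=Ax(t)+A_dx(t-\tau)+Bu(t)+B_du(t-\tau),
\end{equation}
where $x(t)\in\R^{n_x}$, $u(t)\in\R^{n_u}$, and the delay $\tau$ is a known positive
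integer. Set $n=n_x+n_u$, $p=\col(x,u)$ and $v(t)=\col(p(t-\tau),p(t))$. Given a real
symmetric $2n\times2n$ matrix $\Pi$, we study the frequency domain inequality
\begin{equation}\label{fdi}
v^*\Pi v<0\quad\mbox{whenever}\quad |z|=1,\quad v=\col(y,z^\tau y)\ne0,\quad E(z)v=0,
\end{equation}
where $y\in\C^n$ and $E(z)=[-A_d,\,-B_d,\,zI-A,\,-B]$. Gain bounds, strict passivity and
the circle criterion are all of this form. After lifting, the Kalman--Yakubovich--Popov
(KYP) lemma \cite{rantzer} converts (\ref{fdi}) into an equivalent linear matrix
inequality (LMI), but the number of its decision variables is of order $n^2\tau^2$.

Lyapunov--Krasovskii functionals (LKFs) lead to much smaller LMIs, which are in general
only sufficient. Their quality depends on the summation inequalities applied (see e.g.\
\cite{nam,sgf}). Following the continuous-time work \cite{seur}, Gyurkovics, Kiss, Nagy
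and Tak\'acs \cite{gknt} derived inequalities with an arbitrary number of summations and
ordered the resulting stability conditions into a hierarchy. In their examples the exact
delay bounds were reached with a small fraction of the variables needed by lifting. This
suggests a general question: how small can an LMI be if it has to be exact for all systems?

Several converse results are known. In continuous time, polynomial functionals are not
conservative for stability \cite{peet}, and the Bessel--Legendre hierarchy becomes
necessary at an order that depends on the system \cite{baj1}. Finite stability tests are
obtained from the delay Lyapunov matrix \cite{alek,baj2} (see \cite{li} for discrete
time), but the size or the number of their matrices again depends on the data. We are not
aware of a published LMI that is equivalent to (\ref{fdi}) for all systems and has size
$o(\tau)$.

\emph{The present work shows that the right order of growth is $\log\tau$. Firstly, we
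construct explicit LMIs of size $O(n^2k^2(1+\log\tau))$, indexed by an order $k\le\tau$,
which imply (\ref{fdi}). Secondly, we prove that they are equivalent to (\ref{fdi}) as
soon as $k\ge K(n)$, where $K$ is a universal polynomial (Theorem \ref{Th:main}). For
$\tau<K(n)$ lifting itself has polynomial size. An exact bounded real lemma follows.
Thirdly, we prove that size of order $\log\tau$ is necessary, already for $n_x=2$, if the
coefficients of the LMIs are polynomials of bounded degree in the system matrices
(Theorem \ref{Th:low}).} The matrix $\Pi$ is fixed throughout; it is not a decision
variable.

The proof has three steps. If $z^\tau$ is replaced by a free point $w$ of the unit circle,
then (\ref{fdi}) can fail only for $z$ in a bounded number of arcs of length $O(1/\tau)$.
On these arcs, the multiple sums of \cite{gknt}, modulated by suitable frequencies,
confine $w$ so closely to $z^\tau$ that nothing is lost. Next, classical results of
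Hilbert \cite{hilbert} and Cassels \cite{cassels} lead to multipliers of bounded degree.
Finally, the unknown frequencies are absorbed into matrix variables, and the summation
inequality is verified by repeated halving of the window. Enclosing a delay by rational
bounds is a familiar idea of robust control \cite{iqc,zkt}. The point here is that a
complexity fixed in advance gives an exact answer. The halving step is an LMI version of
the doubling algorithm \cite{anderson}. Semidefinite descriptions of logarithmic size for
a different cone, the low degree polynomials that are nonnegative at the roots of unity,
were found in \cite{fsp}.

The notations are as follows. $\T$ is the unit circle, and $\sigma$ is the shift
$(\sigma f)(i)=f(i+1)$. We write $M[a]=a^*Ma$ and $M[a,b]=M[\col(a,b)]$. A trigonometric
polynomial of degree at most $d$ in $z$ is a combination of $z^{-d},\ldots,z^d$. The
\emph{size} of a system of LMIs is the number of its scalar variables plus the number of
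entries of its matrices. A quantity is \emph{polynomially bounded} if it is at most a
universal polynomial of the dimensions and degrees named in the statement at hand. Such
a bound never involves $\tau$ or the values of coefficients.

\section{Summation inequalities}

\subsection{Multiple summation with arbitrary nodes}

Let $e$ be a monic polynomial of degree $m$, $1\le m\le\tau$, whose zeros, called
\emph{nodes}, lie on $\T$. For each polynomial $\alpha$ of degree less than $m$, division
with remainder gives
\begin{equation}\label{div}
e(z)c(z)=z^\tau\alpha(z)-\beta(z),\qquad \deg\beta<m,\quad\deg c<\tau .
\end{equation}
The quotients $c$ form a space $\mathcal P_e$ of dimension $m$. Equip it with the
Euclidean norm $\|c\|$ of the coefficients, choose an orthonormal basis $c_1,\ldots,c_m$,
and let $\alpha_l,\beta_l$ correspond to $c_l$. For $z,w\in\T$ define a Hermitian
$2\times2$ matrix $H_e(z)$ and a number $h_e(z,w)$ by
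\begin{align}
H_e(z)[y_0,y_1]&=\tau|e(z)|^2|y_1|^2-\sum_{l=1}^m|\alpha_l(z)y_1-\beta_l(z)y_0|^2,
\label{He}\\
h_e(z,w)&=H_e(z)[1,w].\nonumber
\end{align}

\begin{thm}\label{Th:bessel}
For every vector sequence $f$,
\begin{equation}\label{bessel}
\sum_{i=0}^{\tau-1}|(e(\sigma)f)(i)|^2\ \ge\
\sum_{l=1}^m|(\alpha_l(\sigma)f)(\tau)-(\beta_l(\sigma)f)(0)|^2 .
\end{equation}
For each $z\in\T$, the set $\{w\in\T:h_e(z,w)\ge0\}$ is connected and contains $z^\tau$.
If $r\ge1$ and $z_1,\ldots,z_r$ are some of the nodes, counted with multiplicity, then
every $w$ in this set satisfies
\begin{equation}\label{loc}
|w-z^\tau|\le\frac{2}{(r-1)!}\prod_{j=1}^r\bigl(\tau|z-z_j|\bigr).
\end{equation}
\end{thm}

\textbf{Proof.} By (\ref{div}), the $l$th vector on the right of (\ref{bessel}) is the
combination of the vectors $(e(\sigma)f)(i)$ with the coefficients of $c_l$. Thus
(\ref{bessel}) is Bessel's inequality. The choice $f(i)=z^i$ gives $h_e(z,z^\tau)\ge0$.
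The set in question is defined on $\T$ by a real affine inequality, so it is connected.

If $h_e(z,w)\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|\alpha(z)w-\beta(z)|\le\sqrt\tau\,\|c\|\,|e(z)|
\end{equation}
for every triple in (\ref{div}). If $e(z)=0$, take $\alpha=1$ to get
$w=\beta(z)=z^\tau$. Otherwise write $e=e_1e_2$ with $e_1=\prod_{j\le r}(z-z_j)$, and
divide: $z^\tau=e_1c+b$. Then (\ref{div}) holds with $\alpha=e_2$ and $\beta=e_2b$, hence
$|w-b(z)|\le\sqrt\tau\|c\||e_1(z)|$. The same estimate holds for $z^\tau$ in place of
$w$. The coefficients of $c$ are the complete homogeneous symmetric polynomials in
$z_1,\ldots,z_r$ of degrees $0,\ldots,\tau-r$. Their moduli are at most
$\binom{\tau-1}{r-1}$. Therefore $\sqrt\tau\|c\|\le\tau^r/(r-1)!$, and (\ref{loc})
follows. $\Box$

\medskip
\textbf{Remark 1.} If all nodes equal $1$, then $\mathcal P_e$ is spanned by the kernels
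of the single, double, \ldots, $m$-fold sums, and the discrete Chebyshev polynomials
provide the basis. In this case (\ref{bessel}) is the single-sum inequality of
\cite{gknt} applied to the $m$th difference of $f$. Other nodes insert an oscillating
factor into each summation.

\subsection{Lossless verification of summation inequalities}

Fix integers $N\ge k\ge1$. For $f:\{0,\ldots,N+k-1\}\to\R^n$ set
\[
\xi_i=\col(f(i),\ldots,f(i+k)),\qquad \eta_i=\col(f(i),\ldots,f(i+k-1)).
\]
Let $R$ and $M$ be symmetric matrices, not necessarily definite. We wish to express the
\emph{summation inequality of order $k$}
\begin{equation}\label{sum}
J_N(f):=\sum_{i=0}^{N-1}R[\xi_i]>M[\eta_0,\eta_N]\qquad\mbox{for all }f\ne0
\end{equation}
by a few small LMIs. Let $L=\lfloor\log_2(N/k)\rfloor$ and
$N_j=\lfloor N/2^{L-j}\rfloor$. Then $k\le N_0<2k$, $N_L=N$, and $N_j$ equals $2N_{j-1}$
or $2N_{j-1}+1$. Put $M_L=M$, and denote by $\mathcal C_N(R,M)$ the following LMIs for
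the symmetric matrices $M_0,\ldots,M_{L-1}$:
\begin{align}
J_{N_0}(f)&>M_0[\eta_0,\eta_{N_0}],\label{c0}\\
M_{j-1}[a,b]+M_{j-1}[b,c]&>M_j[a,c]\qquad(N_j\mbox{ even}),\label{c1}\\
M_{j-1}[a,\xi^-]+R[\xi]+M_{j-1}[\xi^+,c]&>M_j[a,c]\qquad(N_j\mbox{ odd}),\label{c2}
\end{align}
where $j=1,\ldots,L$. These are inequalities between quadratic forms in $f$, $(a,b,c)$
and $(a,\xi,c)$, respectively. The vectors $\xi^-$ and $\xi^+$ consist of the first and
the last $k$ blocks of $\xi$. Each LMI has at most $n(3k+1)$ rows.

\begin{thm}\label{Th:chain}
Inequality (\ref{sum}) holds if and only if $\mathcal C_N(R,M)$ is feasible.
\end{thm}

\textbf{Proof.} The sum $J_{N_j}$ consists of two translates of $J_{N_{j-1}}$, with one
term between them if $N_j$ is odd. Sufficiency follows by induction on $j$.

Conversely, suppose that (\ref{sum}) holds for $N_j$ and $M_j$, and write $N'=N_{j-1}$.
Extension by zeros shows that $J_{N'}$ is positive definite on the sequences with
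$\eta_0=\eta_{N'}=0$. Since $N'\ge k$, the vectors $\eta_0$ and $\eta_{N'}$ can be
prescribed freely. The minimum of $J_{N'}$ under this constraint is therefore attained,
and it is a quadratic form $\widehat M[\eta_0,\eta_{N'}]$. Joining two minimizers shows
that (\ref{c1}) or (\ref{c2}) holds with $\widehat M$ in place of $M_{j-1}$. It remains
true for $M_{j-1}=\widehat M-\varepsilon I$ with a small $\varepsilon>0$, and then
(\ref{sum}) holds for $N_{j-1}$ and $M_{j-1}$. Repeating this step we arrive at
(\ref{c0}). $\Box$

\section{Exactness of the summation inequalities}

\subsection{Choice of the nodes}

\emph{This subsection shows that a bounded number of nodes is enough, however close to
zero a positive function may come on the curve $w=z^\tau$.} The estimate in the proof is
of the kind used for counting zeros of exponential polynomials \cite{tijdeman}.

\begin{thm}\label{Th:nodes}
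There is a polynomial $K_1$ with the following property. Let $\varphi(z,w)$ be a real
valued trigonometric polynomial of degree at most $D\ge1$ in each variable. Suppose that
$\tau\ge K_1(D)$ and $\varphi(z,z^\tau)>0$ on $\T$. Then there is a monic $e$ with nodes
on $\T$ and $1\le\deg e\le K_1(D)$ such that $\varphi$ has no zero in
$\{(z,w)\in\T^2:h_e(z,w)\ge0\}$.
\end{thm}

\textbf{Proof.} \emph{Part I.} Let $Z_\pm$ be the set of zeros of $\varphi$ in $\T^2$
with $w=e^{\ii\psi}$, $0\le\pm\psi\le\pi$. We use Milnor's theorem \cite{milnor}: a real
algebraic subset of $\R^a$ given by equations of degree at most $b$ has at most
$b(2b-1)^{a-1}$ connected components. Writing $\pm\operatorname{Im}w$ as a square shows
that $Z_\pm$ is a projection of such a set with $a=5$, $b=2D$. The number of its
components is thus polynomially bounded.

On $Z_\pm$ we have $w\ne z^\tau$, so the continuous function $ze^{-\ii\psi/\tau}$ omits
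the $\tau$th roots of unity. On each component it stays between two consecutive roots,
and $z$ stays in an arc of length $3\pi/\tau$. Consequently, the $z$-coordinates of all
zeros of $\varphi$ are covered by a polynomially bounded number of arcs of the form
\[
I=\{z(s):-5\le s\le5\},\qquad z(s)=e^{\ii(\theta+s/\tau)} .
\]

\emph{Part II.} Fix one such arc. Let $\rho=2\pi(D+1)$; we may assume $\tau\ge5\rho$.
Consider the entire function $g(s)=\varphi(z(s),z(s)^\tau)$. Scale $\varphi$ so that the
maximum of $g$ on $[-\rho,\rho]$ is $g(s_*)=1$.

Given $w\in\T$, choose $t_0\in[-\pi,\pi]$ with $z(t_0)^\tau=w$, and put
$t_l=t_0+2\pi l$ for $|l|\le D$. Then $|t_l|\le\rho$ and $\varphi(z(t_l),w)=g(t_l)$.
Trigonometric interpolation gives
\[
\varphi(z(s),w)=\sum_{l=-D}^Dg(t_l)\prod_{j\ne l}
\frac{\sin((s-t_j)/2\tau)}{\sin((t_l-t_j)/2\tau)} .
\]
For complex $s$ with $|s|\le9\rho$, each numerator has modulus at most $10\rho/\tau$, and
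each denominator has modulus at least $2/\tau$. Hence
\begin{equation}\label{Lam}
|\varphi(z(s),w)|\le\Lambda:=(2D+1)(5\rho)^{2D},\qquad |s|\le9\rho,\quad w\in\T .
\end{equation}
By the maximum principle, the bound holds for arbitrary $w\neq0$ after multiplication by
$\max(|w|,|w|^{-1})^D$. Thus $|g(s)|\le e^\kappa$ for $|s|\le9\rho$, where
$\kappa=9\rho D+\log\Lambda=O(D^2)$.

Let $s_1,\ldots,s_\nu$ be the zeros of $g$ in $|s-s_*|\le4\rho$, with multiplicity.
Jensen's formula on the disc $|s-s_*|\le8\rho$ gives $\nu\le\kappa/\log2$. The function
$g_1(s)=g(s)\prod_j4\rho/(s-s_j)$ satisfies $|g_1|\le e^\kappa$ on the boundary of this
disc, hence inside it, and $|g_1(s_*)|\ge1$. So $\kappa-\log|g_1|$ is nonnegative and
harmonic for $|s-s_*|<4\rho$, with value at most $\kappa$ at the centre. By Harnack's
inequality it is at most $3\kappa$ for $|s-s_*|\le2\rho$. In particular,
\begin{equation}\label{cartan}
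\prod_{j=1}^\nu|s-s_j|\le(4\rho)^\nu e^{2\kappa}g(s),\qquad-5\le s\le5 .
\end{equation}

\emph{Part III.} Choose a polynomially bounded $r>\nu$ such that
\[
\frac{2\cdot5^r(4\rho)^\nu e^{2\kappa}}{(r-1)!}<\frac1{2D\Lambda}.
\]
Assign to $I$ the nodes $z(\operatorname{Re}s_j)$, $j\le\nu$, and $r-\nu$ copies of
$z(0)$. Let $e$ have as zeros the nodes assigned to all the arcs (take $e=z-1$ if there
is no arc). Its degree is polynomially bounded, and we take $K_1(D)$ larger than this
bound and than $5\rho$.

Let $z=z(s)\in I$ and $h_e(z,w)\ge0$. Since
$\tau|z(s)-z(\operatorname{Re}s_j)|\le|s-s_j|$ and $\tau|z(s)-z(0)|\le5$, inequalities
(\ref{loc}) and (\ref{cartan}) give $|w-z^\tau|<g(s)/(2D\Lambda)$. By (\ref{Lam}) and
Bernstein's inequality, $\varphi(z,\cdot)$ is Lipschitz on $\T$ with constant
$2D\Lambda$. Therefore $\varphi(z,w)>0$. Outside the arcs $\varphi$ has no zero at all.
$\Box$

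\subsection{Multipliers of bounded degree}

Positivity on the set $h_e\ge0$ has to be turned into an algebraic identity. Uniform
approximation of pointwise multipliers would give a degree that depends on the margin, so
we work over the field $\R(s)$ instead. In this subsection $s$ and $t$ are real
indeterminates, and $^*$ transposes a matrix and conjugates its coefficients. The first
lemma is a special case of a theorem of Witt \cite{witt}. We give the classical counting
proof, because the degree bound is needed.

\begin{lem}\label{L:conic}
Let $a_1,a_2,a_3\in\R[s]$ be nonzero, and let $\sum a_jy_j^2$ be indefinite for all but
finitely many real $s$. Then $\sum a_jy_j^2=0$ has a nonzero solution in $\R[s]^3$ whose
degree is polynomially bounded in the degrees of the $a_j$.
\end{lem}

\textbf{Proof.} Remove square factors and factors common to all coefficients, and move
any common factor of two coefficients to the third. After this rescaling of the form and
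the variables, $a=a_1a_2a_3$ is square-free, of degree $d$, say. At a real zero of one
coefficient that coefficient changes sign, so the other two have opposite signs. Hence
the form is a product of linear forms modulo each irreducible factor of $a$. Its value is
therefore divisible by $a$ on a real subspace of $\R[s]^3$ of codimension at most $d$.

Require $\deg(a_jy_j^2)\le d$. If the degrees of the $a_j$ have the same parity, there are
$d+3$ free coefficients. The coefficient of $s^d$ in the value is an indefinite form in
three of them, so it vanishes on a subspace of codimension two. Otherwise there are $d+2$
free coefficients, and the coefficient of $s^d$ vanishes on a hyperplane. In both cases
some nonzero vector gives a value that is divisible by $a$ and has degree less than $d$.
This value is zero. $\Box$

\medskip
We shall use the following theorem of Hilbert \cite{hilbert} (see also \cite{klerk}).
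\emph{For every nonzero nonnegative ternary form $\phi$ of degree $d\ge4$ there is a
nonzero nonnegative form $\phi_1$ of degree $d-4$ such that $\phi\phi_1$ is a sum of
squares.} Apply it repeatedly, until a form $\phi_r$ of degree at most two is reached.
Then $\phi(\phi_1\cdots\phi_r)^2=(\phi\phi_1)(\phi_1\phi_2)\cdots\phi_r$ is a sum of
squares. Thus a nonnegative polynomial of degree $d$ in two variables is a sum of squares
of rational functions with a common denominator of degree at most $d^2$.

The next lemma removes one variable from the denominator. Without the degree bound this is
the theorem of Cassels \cite{cassels}, in its matrix form \cite{tignol}.

\begin{lem}\label{L:cassels}
Let $F(s,t)$ be a Hermitian $n\times n$ polynomial matrix that is positive semidefinite on
$\R^2$, with $\det F\not\equiv0$. Then $F=G^*G$, where $G$ is a matrix polynomial in $t$
over $\C(s)$. The number of rows of $G$ and the degrees of its coefficients are
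polynomially bounded in $n$ and $\deg F$.
\end{lem}

\textbf{Proof.} Gaussian elimination gives $F=\sum_jl_jl_j^*/(\Delta_{j-1}\Delta_j)$,
where $\Delta_0=1$, the $\Delta_j$ are the leading principal minors, and the entries of
$l_j$ are minors of $F$. Apply Hilbert's theorem to $\Delta_{j-1}\Delta_j$. We obtain
$F=U^*U$, where $\omega U$ is polynomial for some nonzero $\omega\in\R[s,t]$, and all
degrees are polynomially bounded. Factoring a Gram matrix of $\omega^2F$, we may assume
that the number $N$ of rows of $U$ is polynomially bounded too.

From now on, ``polynomial'' means polynomial in $t$ over $\mathbf K=\C(s)$. For a rational
function $r$ of $t$, let $r_-$ be its strictly proper part, and let $\res r$ be the
coefficient of $1/t$ in its expansion at infinity. Let $\mathcal V$ be the space of
polynomial $n$-vectors of degree less than $\deg_t\omega$. Given $c\in\mathbf K^N$, we
look for $a\in\mathcal V$ such that
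\begin{equation}\label{lin}
o=c+(Ua)_-\quad\mbox{satisfies}\quad\res(b^*U^*o)=0\quad\mbox{for all }b\in\mathcal V .
\end{equation}
Here $o=Ua+\pi$ with a polynomial $\pi$, so $U^*o=Fa+U^*\pi$ has denominator $\omega$.
Hence (\ref{lin}) says exactly that $U^*o$ is polynomial, and then $U^*\pi$ is polynomial
as well. For two solutions $o$ and $o'$, belonging to $c$ and $c'$, the product
\[
o'^*o=a'^*(U^*o)+(U^*\pi')^*a+\pi'^*\pi
\]
is polynomial and proper. Consequently,
\begin{equation}\label{iso}
o'^*o=c'^*c .
\end{equation}

We claim that (\ref{lin}) is always solvable. It reads
$\langle b,a\rangle=-\res((Ub)^*c)$, where $\langle b,a\rangle=\res((Ub)^*(Ua)_-)$.
This form is skew-Hermitian, since
$\langle b,a\rangle+\langle a,b\rangle^*=\res(b^*Fa)=0$. If $b$ lies in its kernel, then
$b$ solves (\ref{lin}) with $c=0$. By (\ref{iso}) we get $(Ub)_-=0$, and so
$\res((Ub)^*c)=0$ for every $c$. The right hand side thus vanishes on the kernel, which
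proves the claim.

Let $O$ be the $N\times N$ matrix of solutions belonging to the unit vectors $c$. By
(\ref{iso}), $O^*O=I$, hence $OO^*=I$. Then $G=O^*U$ is polynomial and $G^*G=F$. Finally,
(\ref{lin}) is a single linear system with $n\deg_t\omega$ unknowns. After multiplication
by a power of the leading coefficient of $\omega$, its coefficients are polynomials in $s$
of polynomially bounded degree. Cramer's rule and polynomial division give the bound for
$G$. $\Box$

\begin{thm}\label{Th:mult}
Let $F(z,w)$ be a Hermitian $n\times n$ trigonometric polynomial and $h(z,w)$ a real
valued one, both of degree at most $d$ in $z$ and at most one in $w$. Suppose that for
every $z\in\T$ there is $w\in\T$ with $h(z,w)\ge0$, and that $F>0$ at all points of $\T^2$
where $h\ge0$. Then there are a polynomial $a(z)\not\equiv0$ and matrix polynomials
$G_0(z),G_1(z),G_2(z)$, of degree polynomially bounded in $n$ and $d$, such that on $\T^2$
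\begin{equation}\label{cert}
|a|^2F=(G_0+wG_1)^*(G_0+wG_1)+h\,G_2^*G_2 .
\end{equation}
\end{thm}

\textbf{Proof.} By compactness we may replace $h$ by $h+\varepsilon$ with a small
$\varepsilon>0$: the additional term $\varepsilon G_2^*G_2$ is absorbed by adding rows to
$G_0$ and zero rows to $G_1$. Substitute
\[
z=\frac{1+\ii s}{1-\ii s},\qquad w=\frac{y_1+\ii y_2}{y_1-\ii y_2},
\]
and multiply $F$ and $h$ by $(1+s^2)^d(y_1^2+y_2^2)$. We obtain quadratic forms
$\widetilde F$, $\widetilde h$ in $(y_1,y_2)$ with coefficients polynomial in $s$. For a
suitable $\varepsilon$, the ternary form $\phi=\widetilde h(y_1,y_2)-y_3^2$ is
nondegenerate over $\R(s)$ and indefinite for every real $s$.

After diagonalization, Lemma \ref{L:conic} gives an isotropic vector $l_0$ of $\phi$.
Choose an isotropic $l_2$ not orthogonal to $l_0$, and $l_1\ne0$ orthogonal to both.
Scale $l_2$ so that $\phi$ vanishes identically on
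\[
(y_1,y_2,y_3)^T=l_0+tl_1+t^2l_2 ,
\]
and clear the denominators. This takes a fixed number of rational operations. Under this
substitution $\widetilde h=y_3^2\ge0$, so $\widetilde F$ becomes a matrix to which Lemma
\ref{L:cassels} applies. It has degree at most four in $t$, hence its factor $G$ has
degree at most two. Since $l_0,l_1,l_2$ are linearly independent, we can write
$G=Y_1y_1+Y_2y_2+Y_3y_3$ with matrices $Y_j$ over $\C(s)$.

Regard $\widetilde F-G^*G$ as a quadratic form in three free variables. It vanishes on the
parametrized conic, so it is a matrix multiple of $\phi$. The coefficient of $y_3^2$ shows
that this matrix is $Y_3^*Y_3$. Setting $y_3=0$ yields
\[
\widetilde F=(Y_1y_1+Y_2y_2)^*(Y_1y_1+Y_2y_2)+\widetilde h\,Y_3^*Y_3 .
\]
The quotient $(Y_1y_1+Y_2y_2)/(y_1-\ii y_2)$ is affine in $w$, and $1+s^2=|1+\ii s|^2$.
Returning to $z$ and clearing the denominators gives (\ref{cert}). $\Box$

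\section{Stability and performance analysis of discrete delayed systems}

Choose an order $k$, $1\le k\le\tau$. Apply the notations of Section 2.2 to
$f(i)=p(t-\tau+i)$, and set $\Phi(t)=\col(v(t),\ldots,v(t+k))$. Define constant selection
matrices by
\begin{gather*}
\Gamma_0\Phi=\col(v(t),\ldots,v(t+k-1)),\qquad
\Gamma_1\Phi=\col(v(t+1),\ldots,v(t+k)),\\
\Xi_0\Phi=\xi_0,\qquad\Xi_1\Phi=\xi_\tau,\qquad\Upsilon\Phi=\col(\eta_0,\eta_\tau),
\end{gather*}
where $\xi_0,\eta_0$ are read from the first halves of the blocks of $\Phi$, and
$\xi_\tau,\eta_\tau$ from the second halves. Let
\[
\mathcal E\Phi=x(t+1)-Ax(t)-A_dx(t-\tau)-Bu(t)-B_du(t-\tau).
\]
Consider the LKF
\begin{equation}\label{lkf}
V(t)=P[\Gamma_0\Phi(t)]+\sum_{i=0}^{\tau-1}Q[\xi_i]
+\sum_{j=0}^{\tau-1}\sum_{i=j}^{\tau-1}R[\xi_i].
\end{equation}
If (\ref{sum}) holds with $N=\tau$, its forward difference is at most
$(\Psi^1+\Psi^2)[\Phi(t)]$, where
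\begin{align*}
\Psi^1&=\Gamma_1^TP\Gamma_1-\Gamma_0^TP\Gamma_0,\\
\Psi^2&=\Xi_1^T(Q+\tau R)\Xi_1-\Xi_0^TQ\Xi_0-\Upsilon^TM\Upsilon .
\end{align*}
Denote by $\mathcal K_k$ the system of LMIs
\begin{equation}\label{lmi}
\Psi^1+\Psi^2+W\otimes\Pi-\lambda\,\mathcal E^T\mathcal E<0,\qquad W>0,\qquad
\mathcal C_\tau(R,M).
\end{equation}
Its variables are the scalar $\lambda$ and the real symmetric matrices $P,Q,R,M,M_j$ and
$W$, the last of which has $k+1$ rows. No sign condition is imposed on $P,Q,R$. The size
of $\mathcal K_k$ is $O(n^2k^2(1+\log\tau))$.

\begin{thm}\label{Th:main}
If $\mathcal K_k$ is feasible for some $1\le k\le\tau$, then (\ref{fdi}) holds. There is a
universal polynomial $K$ such that, conversely, (\ref{fdi}) implies the feasibility of
$\mathcal K_k$ whenever $K(n)\le k\le\tau$.
\end{thm}

\textbf{Proof.} For $z\in\T$ and $v\in\C^{2n}$ let $\Phi_zv=\col(v,zv,\ldots,z^kv)$, and
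call $\Phi_z^*\Psi\Phi_z$ the \emph{symbol} of a matrix $\Psi$. The symbol of $\Psi^1$ is
zero, and $\mathcal E\Phi_z=E(z)$. The symbol of $W\otimes\Pi$ is $q(z)\Pi$, where
$q(z)=W[\col(1,z,\ldots,z^k)]$.

\emph{Part I.} Let $\mathcal K_k$ be feasible, and let $z$ and $v=\col(y,z^\tau y)$ be as
in (\ref{fdi}). For $f(i)=z^iy$, Theorem \ref{Th:chain} gives
$\Psi^2[\Phi_zv]=J_\tau(f)-M[\eta_0,\eta_\tau]\ge0$. Hence $q(z)\Pi[v]<0$, and $q(z)>0$.

\emph{Part II.} Suppose that (\ref{fdi}) holds. By compactness there is $\lambda_0>0$ such
that, with $\Theta(z)=\lambda_0E(z)^*E(z)-\Pi$ and $S(w)=\col(I,wI)$, the matrix
\[
F(z,w)=S(w)^*\Theta(z)S(w)
\]
is positive definite for $w=z^\tau$, $z\in\T$. Its degree is at most one in each variable.
Apply Theorem \ref{Th:nodes} to $\varphi=\det F$ with $D=n$, and call the resulting
polynomial $e_0$. For each $z$, the matrix $F(z,\cdot)$ is nonsingular on the connected
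set $h_{e_0}(z,\cdot)\ge0$, which contains $z^\tau$. It is therefore positive definite
there. By compactness, so is $F-2\varepsilon I$ for some $\varepsilon>0$ independent of
$z$.

Apply Theorem \ref{Th:mult} to $F-2\varepsilon I$ and $h_{e_0}$. Identity (\ref{cert})
says that
\[
Y=|a|^2(\Theta-\varepsilon I)-[G_0,G_1]^*[G_0,G_1]-H_{e_0}\otimes G_2^*G_2
\]
satisfies $S(w)^*Y(z)S(w)=0$ on $\T^2$. Comparing the powers of $w$ we get
$Y=\diag(-\widehat Q,\widehat Q)$ with a Hermitian trigonometric polynomial
$\widehat Q(z)$. Thus
\[
Y_0:=|a|^2\Theta-\diag(-\widehat Q,\widehat Q)-H_{e_0}\otimes G_2^*G_2\ \ge\
\varepsilon|a|^2I\quad\mbox{on }\T .
\]

It remains to treat the distinct zeros $\zeta_1,\ldots,\zeta_r$ of $a$ on $\T$. Put
$e_j=z-\zeta_j$ and $l_j=\prod_{i\ne j}(z-\zeta_i)$. By (\ref{He}),
$H_{e_j}(\zeta_j)[y_0,y_1]=-|y_1-\zeta_j^\tau y_0|^2/\tau$. Since
$F(\zeta_j,\zeta_j^\tau)>0$, Finsler's lemma shows that for a large $\mu>0$
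\[
Y_1=\sum_{j=1}^r|l_j|^2(\Theta-\mu H_{e_j}\otimes I)
\]
is positive definite at every $\zeta_j$, and hence near these points. Away from them $Y_0$
is uniformly positive definite. So $Y_0+\delta Y_1>0$ on $\T$ for a small $\delta>0$. With
$q=|a|^2+\delta\sum|l_j|^2$, $C_0=G_2$ and $C_j=\sqrt{\delta\mu}\,l_jI$, this reads
\begin{equation}\label{freq}
q\Theta-\diag(-\widehat Q,\widehat Q)-\sum_{j=0}^rH_{e_j}\otimes C_j^*C_j>0
\quad\mbox{on }\T .
\end{equation}
The degrees of $a$, $l_j$, $\widehat Q$ and $e_jC_j$ are polynomially bounded in $n$. Let
$K(n)\ge K_1(n)$ be a common bound, and let $K(n)\le k\le\tau$.

Take a Gram matrix $W\ge0$ of $q$ and a Hermitian Gram matrix $Q$ of $\widehat Q$. Set
$\lambda=\lambda_0\max_\T q$, and define $R$ and $M$ by
\begin{align*}
R[\xi_0]&=\sum_j|((e_jC_j)(\sigma)f)(0)|^2,\\
M[\eta_0,\eta_\tau]&=\sum_{j,l}
|((\alpha_{jl}C_j)(\sigma)f)(\tau)-((\beta_{jl}C_j)(\sigma)f)(0)|^2,
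\end{align*}
where $\alpha_{jl},\beta_{jl}$ belong to $e_j$. Inequality (\ref{bessel}) for the
sequences $C_j(\sigma)f$ gives $J_\tau(f)\ge M[\eta_0,\eta_\tau]$. The symbol of $\Psi^2$
is $\diag(-\widehat Q,\widehat Q)+\sum_jH_{e_j}\otimes C_j^*C_j$. By (\ref{freq}), the
matrix $\Psi^0=\Psi^2+W\otimes\Pi-\lambda\mathcal E^T\mathcal E$ has a negative definite
symbol on $\T$.

\emph{Part III.} Add small positive multiples of the identity to $W$ and $R$. Then $W>0$,
(\ref{sum}) holds strictly, and the symbol of $\Psi^0$ is still negative definite. The
ordinary KYP lemma \cite{rantzer} for the shift register of length $k$ states that a
Hermitian matrix $\Psi^0$ with negative definite symbol satisfies
$\Psi^0+\Gamma_1^TP\Gamma_1-\Gamma_0^TP\Gamma_0<0$ for some Hermitian $P$. All data are
real, so the real parts of the variables satisfy the same inequalities. Finally, Theorem
\ref{Th:chain} supplies the matrices $M_j$. $\Box$

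\medskip
\textbf{Remark 2.} The conditions form a hierarchy. If $\mathcal K_k$ is feasible and
$k<\tau$, pad $W,Q,R,M$ with zeros and repeat Part III to solve $\mathcal K_{k+1}$. The
nodes occur only in the proof and never have to be computed. If (\ref{sum}) is imposed
directly, as one large sparse LMI, then the number of decision variables does not depend
on $\tau$ at all.

\medskip
A bounded real lemma also needs a test of internal stability. For this it is enough to
combine Theorem \ref{Th:chain} with the Schur--Cohn criterion \cite{krein}. Write
$N=n_x(\tau+1)$ and
\[
\chi(z)=\det(z^{\tau+1}I-z^\tau A-A_d)=\sum_{l=0}^N\chi_lz^l .
\]
The criterion states that all zeros of $\chi$ lie in $|z|<1$ if and only if
\begin{equation}\label{sc}
\sum_{t=0}^{N-1}\Bigl\{\Bigl(\sum_l\chi_{N-l}\,y(t-l)\Bigr)^2
-\Bigl(\sum_l\chi_l\,y(t-l)\Bigr)^2\Bigr\}>0
\end{equation}
for every nonzero real sequence $y$ supported in $\{0,\ldots,N-1\}$. Let $\tau\ge4n_x$,
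and arrange $y$ into the vectors $f(i)=(y(i+j(\tau+1)))_{0\le j<n_x}$, $0\le i\le\tau$.
Every lag $l$ that occurs in (\ref{sc}) is within distance $n_x$ of a multiple of
$\tau+1$. Hence, for $n_x\le i\le\tau-n_x$, the terms with $t\equiv i\pmod{\tau+1}$ add up
to one and the same quadratic form $R_\chi$ in $f(i-n_x),\ldots,f(i+n_x)$. The other terms
add up to a form $-M_\chi$ in the first $2n_x$ and the last $2n_x$ values of $f$. Thus
(\ref{sc}) is a summation inequality of order $2n_x$, and asymptotic stability is
equivalent to the feasibility of
\begin{equation}\label{stab}
\mathcal C_{\tau+1-2n_x}(R_\chi,M_\chi).
\end{equation}
The entries of $R_\chi$ and $M_\chi$ are polynomials of degree at most $2n_x$ in $A,A_d$.

\begin{cor}\label{cor:brl}
Let $\mathcal G$ be the transfer function of (\ref{sys}) from $u$ to an output $Cv(t)$,
let $\gamma>0$, and define $\Pi[v(t)]=|Cv(t)|^2-\gamma^2|u(t)|^2$. Suppose that
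$K(n)\le k\le\tau$ and $\tau\ge4n_x$. Then (\ref{sys}) is asymptotically stable with
$\|\mathcal G\|_\infty<\gamma$ if and only if (\ref{lmi}) and (\ref{stab}) are feasible.
\end{cor}

\textbf{Proof.} For a stable system, (\ref{fdi}) says that $\|\mathcal G(z)\|<\gamma$ on
$\T$. Apply Theorem \ref{Th:main}. $\Box$

\section{Optimality of the size of the LMI conditions}

This section shows that the factor $\log\tau$ cannot be removed.

\begin{thm}\label{Th:low}
Fix $\tau$, and consider a system of strict or nonstrict LMIs whose coefficients are
polynomials of degree at most $d\ge1$ in $A,A_d\in\R^{2\times2}$. Suppose that it is
feasible whenever all zeros of $\chi$ lie in $|z|<1$, and infeasible whenever $\chi$ has a
zero on $\T$. Then its size is at least
\[
\frac{\log(\tau+1)}{\log(2d+1)}-4 .
\]
\end{thm}

The assumption on feasibility holds for every exact test of (\ref{fdi}), specialized to
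$B=B_d=0$ and $\Pi[v(t)]=-|u(t)|^2$. It also holds for every exact stability test, and for
every exact bounded real lemma specialized to $C=0$.

\medskip
\textbf{Proof.} Let $A$ be the rotation by the angle $\theta$, and let
$A_d=-\varepsilon I$ with a fixed small $\varepsilon>0$. The zeros of $\chi$ are the
numbers $e^{\ii\theta}\zeta$ and their conjugates, where
\[
\zeta^{\tau+1}-\zeta^\tau+\varepsilon e^{-\ii(\tau+1)\theta}=0 .
\]
Let $\theta=\pi j/(\tau+1)$. For even $j$, one root is $1-\varepsilon+O(\varepsilon^2)$
and the others are near zero, so the system is stable. For odd $j$ there is a root
$\zeta>1$. Along a connected set of feasible angles no root meets $\T$. The $\tau+1$
angles with even $j$ therefore lie in different components of the feasible set.

Write each nonstrict LMI as $F_i=Z_i^TZ_i$ and each strict one as $F_i=a^2I+Z_i^TZ_i$,
with square matrices $Z_i$ and the additional equation $ab=1$. The feasible set becomes a
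projection of a real algebraic set given by equations of degree at most $d+1$. Its
variables are $\cos\theta$, $\sin\theta$, $a$, $b$, the decision variables and the entries
of the $Z_i$. If $m$ is the size of the system, Milnor's theorem gives
$\tau+1\le(2d+1)^{m+4}$. $\Box$

\section{Examples}

\subsection{Two illustrations}

\textbf{Example 1.} This example shows why nodes other than $1$ are used. Consider
\[
x(t+1)=-x(t)+(-1)^\tau b\,x(t-\tau)+u(t),\qquad 0<b\le\frac1{2\tau+1}.
\]
Put $\widetilde x(t)=(-1)^tx(t)$, $\rho(t)=\widetilde x(t+1)-\widetilde x(t)$ and
$d(t)=\widetilde x(t)-\widetilde x(t-\tau)$. The functional
\[
V(t)=b\,x(t)^2+b\sum_{j=0}^{\tau-1}\sum_{i=j}^{\tau-1}\rho(t-\tau+i)^2
\]
has the form (\ref{lkf}) with $k=1$. Since $u(t)^2=(\rho(t)+b\widetilde x(t-\tau))^2$,
inequality (\ref{bessel}) with the single node $-1$ gives
\[
u(t)^2-b^2x(t-\tau)^2-\Delta V(t)\ge
(1-b(2\tau+1))\rho(t)^2+\frac b\tau(d(t)-\tau\rho(t))^2\ge0 .
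\]
So the system is asymptotically stable, and its gain from $u$ to $x$ is at most $1/b$.
This value is attained at $z=-1$.

On the other hand, no member of the hierarchy in \cite{gknt} proves even the stability of
this system. Those functionals consist of a quadratic form in $x(t)$ and in moments of
degree at most $\tau-2$ of $x(t-\tau),\ldots,x(t-1)$, a positive multiple of the sum of
$x^2$ over this window, and positive multiples of multiple sums of squared first
differences. Take $u=0$ and
\[
x(t-\tau+i)=(-1)^{\tau-i}\,2^{1-\tau}\sum_{0\le j<i}\binom{\tau-1}{j},\qquad
0\le i\le\tau .
\]
Then $x(t-\tau)=0$, $x(t)=1$ and $x(t+1)=-1$. The sums of neighbouring values are
proportional to $(-1)^i\binom{\tau-1}{i}$, which annihilates all polynomials of degree at
most $\tau-2$. Hence the moments change sign in one step, and the first term is unchanged.
The second term increases. The remaining terms do not decrease, because the newest
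difference has modulus $2$ and no earlier one is larger. Thus the functional increases.

\medskip
\textbf{Example 2.} Table 1 compares the numbers of decision variables in the two exact
stability tests, lifting and (\ref{stab}). The first three rows correspond to the examples
of \cite{gknt} at their largest stable delays. The entries are counts, not results of
solver runs.

\begin{table}[!ht]
\caption{Number of decision variables}
\begin{center}
\begin{tabular}{cccc}
\toprule
$n_x$&$\tau$&lifting&LMI (\ref{stab})\\
\midrule
2&58&7021&408\\
2&169&57970&680\\
3&56&14706&1998\\
2&$10^6$&$\approx2\cdot10^{12}$&2312\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Discussion}

The polynomial $K$ produced by the proof has a high degree, and we have not tried to
optimize it. Its role is to guarantee that the hierarchy ends at an order unaffected by
the delay and the margin. In computations one would increase $k$ from $1$, since every
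order gives a valid sufficient condition. Because of the product $W\otimes\Pi$, condition
(\ref{lmi}) is not jointly linear in $\Pi$ and the decision variables, so an $H_\infty$
norm is found by bisection on $\gamma$. Time-varying delays are not covered.

\section{Conclusion}

For discrete-time systems with one known constant delay, a given strict frequency domain
inequality was shown to be equivalent to LMIs of size polynomial in the dimension and
logarithmic in the delay. Among LMIs with coefficients of bounded degree in the system
matrices, this dependence on the delay is the best possible. The quadratic growth of
lifting is therefore not needed for exactness: a single and a double sum of bounded order,
together with a scalar filter on the supply rate, are enough. The smallest admissible
order $K(n)$ remains open. So does the existence of an equally small exact condition that
is jointly linear in $\Pi$ and the decision variables.

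\end{document}
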